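# Maximum-Weighted λ-Colorable Subgraph: A Randomized (β + o(1))-Approximation from an Ordering of Local Independence β ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem **Maximum-Weighted λ-Colorable Subgraph (λ-MWCS)** asks for a heaviest union of λ independent sets in a vertex-weighted graph. Suppose that the graph comes with a vertex ordering in which no vertex has more than β pairwise non-adjacent earlier neighbors, where β ≥ 2. Ratio β is known for λ ≤ β, but the known approximation bounds exceed β + 1/2 when λ is large. We give a zero-error randomized algorithm, running in expected polynomial time, with approximation bound β + δ + ε, where
$$\delta=\min\left\{\max\{0,\,1-\beta/\lambda\},\ 27\beta\,4^{-\beta},\ (9/\beta)^{\beta},\ 9(\ln\lambda)/\lambda\right\}.$$
Thus δ is superexponentially small in β, uniformly in λ, and tends to zero as λ grows, uniformly in β. The bound improves on the earlier ones for all λ > β ≥ 5, and for 2 ≤ β ≤ 4 when λ ≥ 200. It is optimal up to the additive term: for all fixed β ≥ 2 and λ ≥ 1, achieving ratio β − ε is NP-hard. We also apply the algorithm to orientations and to multi-channel wireless networks.

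**Keywords:** Coloring, inductive independence, randomized rounding, approximation algorithm.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices with positive rational vertex weights $w$, and let λ be a positive integer. For a function $x$ on $V$ and $U\subseteq V$, write $x(U)=\sum_{v\in U}x(v)$. A set $F\subseteq V$ is *λ-colorable* if it is a union of λ independent sets. The problem **λ-MWCS** is to find a λ-colorable set $F$ that maximizes $w(F)$. For λ = 1 it is **Maximum-Weighted Independent Set (MWIS)**.

Given an ordering $\prec$ of $V$, let $N^-(v)$ be the set of neighbors of $v$ that precede $v$. The *backward local independence number* (BLIN) of $\prec$ is the largest size of an independent set contained in some $N^-(v)$. Graphs having an ordering with BLIN at most β are also called inductively β-independent; see [5, 19]. The *inward local independence number* (ILIN) of an orientation of $G$ is defined in the same way from the in-neighborhoods. We write $t^+=\max\{t,0\}$.

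Given an ordering with BLIN at most β, **MWIS** has a β-approximation [2, 19]. Three bounds are known for **λ-MWCS**.

- The greedy framework of Bar-Noy et al. [4] gives $g(\beta,\lambda):=1/\big[1-(1-1/(\beta\lambda))^{\lambda}\big]$.
- Ye and Borodin [19] obtain $\beta+1-1/\lambda$.
- The main theorem of Wan, Yuan, Mao, Wang and Wang [17] gives $\beta+(1-\beta/\lambda)^+$.

The first and third bounds also hold for an orientation with ILIN at most γ, with 2γ in place of β [17]. The case β = 1 is that of chordal graphs, where the problem is NP-hard [18] and has an approximation scheme due to DeHaan and Friggstad [8].

Wan et al. ask when **λ-MWCS** can be approximated as well as **MWIS**, and their theorem settles the range λ ≤ β. As λ grows, however, the best of the three bounds tends to $1/(1-e^{-1/\beta})>\beta+1/2$. We show that this additive loss can be made to vanish as either β or λ grows. For integers β ≥ 2 and λ ≥ 1, put
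$$\delta(\beta,\lambda):=\min\left\{\Big(1-\frac{\beta}{\lambda}\Big)^{+},\ \frac{27\beta}{4^{\beta}},\ \Big(\frac{9}{\beta}\Big)^{\beta},\ \frac{9\ln\lambda}{\lambda}\right\}.\tag{1}$$
Our results are the following, for any $\varepsilon\in(0,1]$.

- Given an ordering with BLIN at most β, where β ≥ 2, **λ-MWCS** can be approximated within $\beta+\delta(\beta,\lambda)+\varepsilon$ (Theorem 1). This is the main result. For β = 8, for example, the bound is 8.004 for every λ, whereas the earlier bounds exceed 8.5 for large λ.
- Given an orientation with ILIN at most γ, where γ ≥ 1, it can be approximated within $2\gamma+\delta(2\gamma,\lambda)+\varepsilon$ (Theorem 2).
- For all fixed β ≥ 2 and λ ≥ 1, approximation within β − ε is NP-hard, even when an ordering with BLIN at most β is supplied (Theorem 3).

Both algorithms are randomized. Their output always meets the stated bound, and their expected running time is polynomial in the input size and $1/\varepsilon$. We do not decide whether δ can be replaced by zero when λ > β.

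Theorem 3 shows that this additive term is all that is left to gain for orderings. For comparison, a lower bound of $(1/4-o(1))\beta$ under randomized reductions is inherited from $K_{1,\beta+1}$-free graphs [13, 14]. Hajiaghayi and Mittal [11] recently matched that bound for **MWIS** in this smaller class.

Our method rounds a linear program (LP) by running one random process per color. If the processes are independent, several colors may take the same vertex, and this waste costs an additive term of about 1/2. We couple the processes so that they avoid taking the same vertex whenever possible, while each keeps its own transition probabilities. Waste then occurs only when unusually many colors are available at a vertex. The key step, Lemma 2, bounds the probability of this event independently of the size of the graph.

Several ingredients come from earlier work.

- LPs with one constraint for each $N^-(v)$ appear in [8, 12]. Ours is the LP of [8] when β = 1, and its validity is the case analysis in [17, Lemma 2].
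- Accepting an element with probability inversely proportional to its chance of being available is standard in contention resolution (e.g., [9]), as is estimating that chance by simulation (e.g., [1]).
- Antithetic coupling of parallel Markov chains is a Monte Carlo technique; see Craiu and Meng [7]. Our bound on the expectation of a product by a product of norms is in the spirit of Carlen, Lieb and Loss [6].
- The conversion of an orientation into an ordering is from [16, 17].
- The agreement test in Section 5 follows Feige [10].

Section 2 defines and analyzes the coupled process. Sections 3 and 4 give the algorithms for orderings and for orientations. Section 5 proves the lower bound, and Section 6 lists consequences for wireless networks.

## 2 Preliminaries

Throughout this section, fix an arbitrary ordering $\prec$ of $V$, an integer $r\ge2$, and a vector $\pi\in[0,1]^V$.

The *single-color process* builds an independent set $I$, starting from $I=\emptyset$. It visits the vertices in the order $\prec$ and makes two moves at each vertex $v$, each with fresh randomness.

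- *Eligibility move.* Call $v$ *free* if $I\cap N^-(v)=\emptyset$. If $v$ is free, it becomes *eligible* with probability $\pi(v)$. Otherwise it is not eligible.
- *Selection move.* If $v$ is eligible, it joins $I$ with probability $1/r$.

Let $f(v)$ be the probability that $v$ is free. It depends only on the values $\pi(u)$ with $u\prec v$, and
$$\Pr[v\in I]=f(v)\pi(v)/r.$$

The *coupled process* builds independent sets $I_1,\dots,I_\lambda$, all initially empty. It also visits the vertices in the order $\prec$ and makes two moves at each vertex $v$.

- *Eligibility move.* Each color $c$ with $I_c\cap N^-(v)=\emptyset$ becomes eligible at $v$ with probability $\pi(v)$, independently of the other colors. Let $M(v)$ be the number of eligible colors.
- *Selection move.* List the eligible colors in increasing order and cut the list into *blocks* of $r$ colors, the last block possibly being shorter. Each block independently draws $j$ uniformly from $\{1,\dots,r\}$. If the block has a $j$-th color $c$, then $v$ joins $I_c$.

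The output is the λ-colorable set $F=I_1\cup\dots\cup I_\lambda$. A vertex may lie in several of the sets $I_c$, and it then blocks its later neighbors in each of them.

The *history* of a color is the list of outcomes of its moves so far. Conditioned on the whole past of the coupled process, the next move of a color has exactly the distribution that the single-color process prescribes for its history. By induction, each color on its own is a copy of the single-color process. In particular,
$$a(v):=\mathbb E\,M(v)=\lambda r\Pr[v\in I].$$
A full block always takes $v$, and a block of $m<r$ colors takes it with probability $m/r$. Hence
$$\Pr[v\in F]=\frac{\mathbb E\min\{M(v),r\}}{r}=\frac{a(v)-\mathbb E\,(M(v)-r)^+}{r}.\tag{2}$$

We therefore need a tail bound for $M(v)$, although the colors are dependent. Call a pair of reals $(z,\theta)$ *admissible for $r$* if $z\ge2$, $\theta>1$, and
$$z^{\theta}-1\ \ge\ r\big(e^{\theta(z-1)/r}-1\big).\tag{3}$$
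The right side decreases with $r$, as its power series shows. So a pair that is admissible for $r$ is admissible for every larger integer. For an admissible pair we write
$$\kappa:=(z^\theta-1)/\theta .$$

**Lemma 1.** *If $(z,\theta)$ is admissible for $r$, then for all $t\in(0,z]$,*
$$e^{(t-1)/r}\le\Big(1-\frac1r+\frac{t^\theta}{r}\Big)^{1/\theta}.$$

*Proof.* Let $h(t)=1+(t^\theta-1)/r-e^{\theta(t-1)/r}$. We must show that $h\ge0$ on $(0,z]$. We have $h(1)=0$, and $h(z)\ge0$ by (3). The derivative
$$h'(t)=\frac{\theta}{r}\big(t^{\theta-1}-e^{\theta(t-1)/r}\big)$$
has the sign of $\ell(t)=(\theta-1)\ln t-\theta(t-1)/r$. The function $\ell$ is strictly concave and $\ell(1)=0$.

If $\ell'(1)\le0$, then $\ell<0$ on $(1,\infty)$, which gives $h(z)<0$, a contradiction. So $\ell'(1)>0$. Then $\ell<0$ on $(0,1)$, and hence $h\ge h(1)=0$ there. On $(1,z]$ the function $\ell$ is positive at first and changes sign at most once. The minimum of $h$ on $[1,z]$ is thus attained at an endpoint, and is nonnegative. ∎

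**Lemma 2.** *If $(z,\theta)$ is admissible for $r$, then $\mathbb E\,z^{M(v)}\le e^{\kappa a(v)}$ for every $v\in V$.*

*Proof.* Number the moves consecutively, and let move $T$ be the eligibility move at $v$. In the single-color process, let $Z=z^\theta$ if $v$ becomes eligible and $Z=1$ otherwise. For $0\le i\le T$ and each history ω of $i$ moves that has positive probability, define
$$Y_i(\omega):=\big(\mathbb E[Z\mid\omega]\big)^{1/\theta}\in[1,z].$$
By this definition, $Y_{i-1}(\omega)^\theta$ is the expectation of $Y_i^\theta$ over the next move from ω.

In the coupled process, let $\omega_c^i$ be the history of color $c$ after $i$ moves, and put
$$\Phi_i:=\prod_{c=1}^{\lambda}Y_i(\omega_c^i).$$
We claim that, conditioned on the first $i-1$ moves of the coupled process, the expectation of $\Phi_i$ is at most $\Phi_{i-1}$. All expectations in the two cases below are conditional ones.

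Case 1: move $i$ is an eligibility move. The colors move independently, and for each color $c$ Jensen's inequality gives
$$\mathbb E\,Y_i(\omega_c^i)\le\big(\mathbb E\,[Y_i(\omega_c^i)^\theta]\big)^{1/\theta}=Y_{i-1}(\omega_c^{i-1}).$$
Multiplying over the colors proves the claim.

Case 2: move $i$ is a selection move. A color that is not eligible has only one possible outcome, so its factor does not change. For an eligible color $c$, let $y_c$ be its new factor if it does not take the vertex, and $t_cy_c$ its new factor if it does. Both lie in $[1,z]$, so $0<t_c\le z$. Moreover,
$$Y_{i-1}(\omega_c^{i-1})=y_c\Big(1-\frac1r+\frac{t_c^\theta}{r}\Big)^{1/\theta}.$$
In a block $J$, at most one color takes the vertex, and each does so with probability $1/r$. Using $1+s\le e^s$ and then Lemma 1, we get
$$\begin{aligned}
\mathbb E\prod_{c\in J}Y_i(\omega_c^i)
&=\Big(\prod_{c\in J}y_c\Big)\Big(1+\sum_{c\in J}\frac{t_c-1}{r}\Big)\\
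&\le\prod_{c\in J}y_c\,e^{(t_c-1)/r}
\ \le\ \prod_{c\in J}Y_{i-1}(\omega_c^{i-1}).
\end{aligned}$$
The blocks are determined by the first $i-1$ moves and draw independently. Multiplying over the blocks proves the claim.

Finally, $\Phi_T=z^{M(v)}$, and in the single-color process $v$ is eligible with probability $a(v)/\lambda$. Therefore
$$\mathbb E\,z^{M(v)}\le\Phi_0=\Big(1+(z^\theta-1)\frac{a(v)}{\lambda}\Big)^{\lambda/\theta}\le e^{\kappa a(v)}.\qquad∎$$

**Lemma 3.** *Let $(z,\theta)$ be admissible for $r$, let $A>0$, and put*
$$\eta:=\frac{e^{\kappa A}-1}{A\,(z^{r+1}-1)}.\tag{4}$$
*Every vertex $v$ with $a(v)\le A$ satisfies $\Pr[v\in F]\ge(1-\eta)\,\lambda\Pr[v\in I]$. If $r\ge\lambda$, the same holds with $\eta=0$.*

*Proof.* Since $z\ge2$, every integer $j\ge1$ satisfies
$$z^{r+j}-1\ge z^{j-1}(z^{r+1}-1)\ge j\,(z^{r+1}-1).$$
Thus $(m-r)^+\le(z^m-1)/(z^{r+1}-1)$ for every integer $m\ge0$. By Lemma 2 and the convexity of $a\mapsto e^{\kappa a}-1$,
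$$\mathbb E\,(M(v)-r)^+\le\frac{e^{\kappa a(v)}-1}{z^{r+1}-1}\le\eta\,a(v).$$
If $r\ge\lambda$, the left side is zero. Both statements now follow from (2). ∎

## 3 Ordering-Based Selection

Let β ≥ 2 be an integer and let $\prec$ be an ordering of $V$. We may assume that $\lambda<n$ and $\beta<n$. Otherwise $V$ itself is optimal, or a heaviest vertex is a β-approximation. Consider the LP
$$\begin{array}{lll}
\max & \sum_{v\in V}w(v)x(v)\\
\text{s.t.} & x(N^-(v))\le\beta\,(\lambda-x(v)), & v\in V,\\
& 0\le x(v)\le1, & v\in V.
\end{array}\tag{5}$$

**Lemma 4.** *If $\prec$ has BLIN at most β, then the indicator vector of every λ-colorable set is feasible for (5).*

*Proof.* Each color class has at most β vertices in $N^-(v)$. If $v$ belongs to the set, then the class of $v$ has none. ∎

The next three lemmas round any feasible solution $x$ of (5), and make no use of the BLIN. For an integer $r\ge\beta$, put
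$$\rho:=\beta+\frac{r-\beta}{\lambda},\qquad A:=\frac r\rho,\qquad p(v):=\frac{x(v)}{\lambda\rho}.$$
Since $x(v)\le1$, every $v\in V$ satisfies
$$p(N^-(v))+r\,p(v)\le\frac{\beta\lambda+(r-\beta)x(v)}{\lambda\rho}\le1.\tag{6}$$

We look for a vector π under which $\Pr[v\in I]$ is close to $p(v)$. Let $\xi:=\varepsilon/(6(\beta+2))$ and $k:=\lceil2\xi^{-4}\ln(2n/\xi)\rceil$. The *calibration* of π treats each vertex $v$, in the order $\prec$, as follows.

- Make $k$ independent runs of the single-color process on the vertices preceding $v$, using the values of π already fixed.
- Let $\hat f(v)$ be $\xi^2/2$ plus the fraction of runs in which $v$ is free.
- Set $\pi(v):=\min\{1,\ (1-\xi)\,r\,p(v)/\hat f(v)\}$.

**Lemma 5.** *With probability at least $1-\xi$, the calibration returns a vector π whose single-color process satisfies*
$$(1-2\xi)\,p(v)\le\Pr[v\in I]\le(1-\xi)\,p(v)\qquad\text{for all }v\in V.$$

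*Proof.* Condition on the values of π before $v$. By Hoeffding's inequality, the observed fraction differs from $f(v)$ by more than $\xi^2/2$ with probability at most $2e^{-k\xi^4/2}\le\xi/n$. So with probability at least $1-\xi$,
$$f(v)\le\hat f(v)\le f(v)+\xi^2\qquad\text{for all }v\in V.$$
Assume this, and argue by induction along $\prec$. The union bound, the induction hypothesis and (6) give
$$f(v)\ge1-(1-\xi)\,p(N^-(v))\ge\xi+(1-\xi)\,r\,p(v).$$
It follows that $\pi(v)=(1-\xi)rp(v)/\hat f(v)$ and that $\hat f(v)\le(1+\xi)f(v)$. Hence
$$\Pr[v\in I]=(1-\xi)\,p(v)\,\frac{f(v)}{\hat f(v)}.$$
This is at most $(1-\xi)p(v)$ and at least $\frac{1-\xi}{1+\xi}p(v)\ge(1-2\xi)p(v)$. ∎

The choice of $r$ trades the scaling factor ρ against the waste η. Three candidates suffice:
$$\mathcal R:=\big\{\beta,\ \max\{\beta,\lambda\},\ \max\{\beta,\lceil8\ln\lambda\rceil\}\big\}.$$

**Lemma 6.** *For some $r\in\mathcal R$, Lemma 3 applies with $A=r/\rho$ and a value $\eta<1$ such that*
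$$\frac{\rho}{1-\eta}\le\beta+\delta(\beta,\lambda).$$

*Proof.* For $r=\max\{\beta,\lambda\}$ we may take η = 0, and $\rho=\beta+(1-\beta/\lambda)^+$. This attains the first term of (1). That term is always below 1, and it is zero if λ ≤ β. So we may assume λ > β, and we need to attain each other term only when it is below 1. In particular, we may assume β ≥ 4 for the second term and β ≥ 10 for the third.

For these two terms take $r=\beta$. Then ρ = β and $A=1$. Provided that $e^\kappa<z^{\beta+1}$, equation (4) gives η < 1 and
$$\frac{\rho}{1-\eta}=\beta+\beta\,\frac{e^\kappa-1}{z^{\beta+1}-e^\kappa}.\tag{7}$$

Case 1: the term $27\beta4^{-\beta}$. Use the following admissible pairs.

| $r=\beta$ | $(z,\theta)$ | left side of (3) | right side of (3) | $e^\kappa$ |
|---|---|---|---|---|
| 4 | $(3,\,5/3)$ | $>5.24$ | $<5.21$ | $<23.3$ |
| 5 | $(3,\,3/2)$ | $>4.19$ | $<4.12$ | $<16.5$ |
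| $\ge6$ | $(4,\,3/2)$ | $7$ | $<6.71$ | $<106.4$ |

In the three rows, the fraction on the right of (7) is at most
$$\frac{22.3}{219.7}<\frac{27}{4^4},\qquad\frac{15.5}{712.5}<\frac{27}{4^5},\qquad\frac{105.4}{4^{\beta+1}-106.4}<\frac{27}{4^\beta},$$
respectively. The last inequality holds because $27\cdot106.4/4^\beta<1$ for β ≥ 6.

Case 2: the term $(9/\beta)^\beta$. Take $z=1+\beta/3$, and define θ by $z^\theta=1+\beta$. Since $z<1+\beta\le z^2$, we have $1<\theta\le2$. Condition (3) reads $e^{\theta/3}\le2$, which is true. Also $e^\kappa\le e^\beta\le z^\beta$. The second summand on the right of (7) is therefore at most
$$\frac{\beta\,e^\beta}{(z-1)z^\beta}=3\Big(\frac{3e}{\beta}\Big)^\beta\Big(1+\frac3\beta\Big)^{-\beta}\le\Big(\frac9\beta\Big)^\beta,$$
where we used $(1+3/\beta)^\beta\ge4$.

Case 3: the term $9(\ln\lambda)/\lambda$. Take $r=\max\{\beta,\lceil8\ln\lambda\rceil\}$ and $(z,\theta)=(2,5/4)$. As λ ≥ 3, we have $r\ge9$. The pair is admissible because
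$$2^{5/4}-1>1.37>9\,(e^{5/36}-1),$$
and $1<\kappa<1.11$. Since $2\le\rho\le r$, we have $1\le A\le r/2$, and so $e^{\kappa A}\le2^{r+1}$. Thus (4) gives $\eta\le e^{\kappa r/\rho}/2^{r+1}$. The function $t\mapsto te^{\kappa r/t}$ decreases on $[2,r]$, and $\ln2-\kappa/2>1/8$. Hence
$$\rho\eta\le\frac{2e^{\kappa r/2}}{2^{r+1}}\le e^{-r/8}\le\frac1\lambda .$$
In particular η ≤ 1/6. Finally, $r-\beta\le8\ln\lambda-1$ because β ≥ 2. Therefore
$$\frac\rho{1-\eta}=\rho+\frac{\rho\eta}{1-\eta}\le\beta+\frac{8\ln\lambda-1}{\lambda}+\frac6{5\lambda}\le\beta+\frac{9\ln\lambda}\lambda.\qquad∎$$

**Lemma 7.** *Let $x$ be feasible for (5), and let $r$ be as in Lemma 6. Calibration followed by one run of the coupled process returns a λ-colorable set $F$ with*
$$\Pr[v\in F]\ge\frac{x(v)}{\beta+\delta(\beta,\lambda)+\varepsilon/2}\qquad\text{for all }v\in V.$$

*Proof.* Write $\delta=\delta(\beta,\lambda)$. If π satisfies the conclusion of Lemma 5, then $a(v)\le\lambda rp(v)\le A$ for all $v$. Lemmas 3, 5 and 6 thus give
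$$\Pr[v\in F]\ge(1-\xi)(1-\eta)(1-2\xi)\,\frac{x(v)}\rho\ge\frac{(1-3\xi)\,x(v)}{\beta+\delta}.$$
Since δ < 1, the choice of ξ gives $3\xi(\beta+\delta+\varepsilon/2)\le\varepsilon/2$, and the claimed bound follows. ∎

These lemmas lead to the following ordering-based algorithm. Fix a rational number α between $\beta+\delta(\beta,\lambda)+3\varepsilon/4$ and $\beta+\delta(\beta,\lambda)+\varepsilon$.

1. Solve the LP (5). Let $x$ be an optimal solution and $X$ its value.
2. For each $r\in\mathcal R$, calibrate π and run the coupled process once.
3. If one of the resulting sets has weight at least $X/\alpha$, output it, giving each vertex the least color that took it. Otherwise return to Step 2.

**Theorem 1.** *Let β ≥ 2 and λ ≥ 1 be integers and let $\varepsilon\in(0,1]$. Given an ordering with BLIN at most β, the algorithm has approximation bound $\beta+\delta(\beta,\lambda)+\varepsilon$. Its expected running time is polynomial in the input size and $1/\varepsilon$.*

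*Proof.* By Lemma 4, every λ-colorable set has weight at most $X$. The test in Step 3 therefore guarantees the approximation bound.

Let $\alpha_0=\beta+\delta(\beta,\lambda)+\varepsilon/2$. Let $F$ be the set produced in Step 2 for the value of $r$ in Lemma 6, and let $s=\Pr[w(F)\ge X/\alpha]$. By Lemma 7 and $w(F)\le X$,
$$X/\alpha_0\le\mathbb E\,w(F)\le sX+X/\alpha .$$
Hence $s\ge\varepsilon/(4(\beta+2)^2)$, and the expected number of rounds is $O(\beta^2/\varepsilon)$. Each round makes $O(nk)$ runs of the two processes, and all coin probabilities are rationals of polynomial size. ∎

We now compare Theorem 1 with the earlier bounds when λ > β. The bound of [17] is $\beta+1-\beta/\lambda\ge\beta+1/(\beta+1)$, and that of [19] is larger. The greedy bound increases with λ, so
$$g(\beta,\lambda)\ge g(\beta,2)=\frac{4\beta^2}{4\beta-1}>\beta+\frac14 .$$
For β ≥ 5 we have $27\beta4^{-\beta}<1/(\beta+1)<1/4$. So for small ε, Theorem 1 is strictly better than all three bounds whenever λ > β ≥ 5. For 2 ≤ β ≤ 4 the same is true when λ ≥ 200, because then $9(\ln\lambda)/\lambda<1/4<1-\beta/\lambda$.

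## 4 Orientation-Based Selection

Now let $G$ be given with an orientation of ILIN at most γ, where γ ≥ 1 is an integer. Write $N^{in}(v)$ and $N^{out}(v)$ for the in- and out-neighborhoods of $v$. As in Lemma 4, the indicator vector of every λ-colorable set is feasible for
$$\begin{array}{lll}
\max & \sum_{v\in V}w(v)x(v)\\
\text{s.t.} & x(N^{in}(v))\le\gamma\,(\lambda-x(v)), & v\in V,\\
& 0\le x(v)\le1, & v\in V.
\end{array}\tag{8}$$
The surplus-preserving ordering of [16, 17] turns a solution of (8) into a solution of (5).

**Lemma 8.** *Given a feasible solution $x$ of (8), one can find in polynomial time an ordering for which $x$ is feasible for (5) with β = 2γ.*

*Proof.* For every nonempty $U\subseteq V$,
$$\sum_{v\in U}x(v)\big[x(N^{in}(v)\cap U)-x(N^{out}(v)\cap U)\big]=0,$$
because each arc inside $U$ contributes once with each sign. If $x$ vanishes on $U$, then every bracket is zero. Otherwise some vertex with $x(v)>0$ has a nonnegative bracket.

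Starting from $U=V$, repeatedly choose a vertex $v$ with nonnegative bracket, place it after all other vertices of $U$, and remove it from $U$. At the moment $v$ is chosen, $N^-(v)$ is the set of its neighbors in $U$. Hence
$$x(N^-(v))\le2\,x(N^{in}(v))\le2\gamma\,(\lambda-x(v)).\qquad∎$$

The orientation-based algorithm is as follows.

1. Solve the LP (8). Let $x$ be an optimal solution and $X$ its value.
2. Build the ordering of Lemma 8.
3. Run Steps 2 and 3 of the ordering-based algorithm with β = 2γ.

Lemma 7 needs only the feasibility of $x$, and every λ-colorable set has weight at most $X$. So the proof of Theorem 1 applies without change and gives the following.

**Theorem 2.** *Let γ ≥ 1 and λ ≥ 1 be integers and let $\varepsilon\in(0,1]$. Given an orientation with ILIN at most γ, the algorithm has approximation bound $2\gamma+\delta(2\gamma,\lambda)+\varepsilon$. Its expected running time is polynomial in the input size and $1/\varepsilon$.*

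## 5 Hardness of Ordering-Based Selection

This section shows that the term β in Theorem 1 cannot be lowered. An instance of *Label Cover* consists of a bipartite graph $(U,B,E_0)$ without isolated vertices, and a map $\varphi_e:\Sigma\to\{1,\dots,R\}$ for each edge $e$. A labeling $\ell$ assigns elements of Σ to $U$ and elements of $\{1,\dots,R\}$ to $B$. It satisfies the edge $e=ub$ if $\varphi_e(\ell(u))=\ell(b)$.

We use the following consequence of the PCP theorem [3] and the parallel repetition theorem [15]. For every σ > 0 there are a finite set Σ and an integer $R$ for which it is NP-hard to distinguish between:

- *yes-instances*, in which some labeling satisfies every edge;
- *no-instances*, in which every labeling satisfies at most a σ fraction of the edges.

Fix integers β ≥ 2 and $C\ge1$ and a real σ > 0, and put $L=CR$. A random *test* $\tau=(b,e_1,\dots,e_\beta,j)$ is drawn as follows. Choose $b\in B$ with probability proportional to its degree. Choose edges $e_i=u_ib$ at $b$ uniformly and independently. Choose $j\in\{1,\dots,R\}$ uniformly. Each $u_i$ then has the distribution $\mu(u)=\deg(u)/|E_0|$.

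A *node* is a sequence ν of fewer than $L$ tests, possibly empty. Let $\Pr(\nu)$ be the product of the probabilities of its tests. We construct a graph $H$ with one vertex $(\nu,u,s)$, of weight $\Pr(\nu)\mu(u)$, for each node ν, each $u\in U$ and each $s\in\Sigma$. For a node ν and a test τ as above, let
$$K(\nu,\tau):=\{(\nu,u_i,s):\ 1\le i\le\beta,\ \varphi_{e_i}(s)=j\}.$$
The graph $H$ has two kinds of edges.

- For each ν and $u$, the set $Q(\nu,u):=\{(\nu,u,s):s\in\Sigma\}$ is a clique.
- Each vertex of $K(\nu,\tau)$ is adjacent to every vertex whose node has ντ as a prefix.

Since β, $L$ and Σ are fixed, $H$ can be built in polynomial time. Order its vertices by the length of their node, breaking ties arbitrarily.

**Lemma 9.** *This ordering has BLIN at most β.*

*Proof.* Let $\nu=\tau_1\cdots\tau_t$. Every earlier neighbor of $(\nu,u,s)$ lies in $Q(\nu,u)$ or in one of the sets $K(\tau_1\cdots\tau_{i-1},\tau_i)$ with $1\le i\le t$. Any two of these $t+1$ sets are completely joined by edges of the second kind. So an independent set meets at most one of them. Each of them is covered by at most β cliques. ∎

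**Lemma 10.** *For a yes-instance, $H$ has an independent set of weight at least $R(1-e^{-C})$. For a no-instance, every independent set of $H$ has weight at most $\frac R\beta\big(1+C\beta^2\sigma/2\big)$.*

*Proof.* Suppose first that $\ell$ satisfies every edge. Call a test *good* if $j\ne\ell(b)$, which has probability $1-1/R$. Take all vertices $(\nu,u,\ell(u))$ such that every test in ν is good. If $(\nu,u,\ell(u))\in K(\nu,\tau)$, then τ is not good. So this set is independent. Its weight is
$$\sum_{t=0}^{L-1}(1-1/R)^t=R\big(1-(1-1/R)^L\big)\ge R(1-e^{-C}).$$

Now consider a no-instance and an independent set $I$. Fix a node ν. Since $I$ has at most one vertex in each $Q(\nu,u)$, it defines a partial labeling $\ell_\nu$ of $U$. Let $\mu_\nu$ be the μ-measure of the labeled vertices. Say that an edge $e=ub$ *proposes* $\varphi_e(\ell_\nu(u))$ if $u$ is labeled. Let $P(b,j)$ be the fraction of the edges at $b$ that propose $j$.

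Label each $b$ with a most frequent proposal, and complete the labeling arbitrarily. This satisfies at least a fraction $\mathbb E_b\max_jP(b,j)$ of the edges. So for $i\ne i'$, the edges $e_i$ and $e_{i'}$ of a random test make equal proposals with probability
$$\mathbb E_b\sum_jP(b,j)^2\le\mathbb E_b\max_jP(b,j)\le\sigma .$$
The number of distinct entries of a list is at least its length minus the number of equal pairs. Hence $e_1,\dots,e_\beta$ make at least $\beta\mu_\nu-\beta^2\sigma/2$ distinct proposals in expectation. The set $I$ meets $K(\nu,\tau)$ exactly when $j$ is one of these proposals. Therefore
$$\Pr_\tau[I\cap K(\nu,\tau)\ne\emptyset]\ge\frac{\beta\mu_\nu-\beta^2\sigma/2}{R}.\tag{9}$$

Draw independent tests $\tau_1,\dots,\tau_L$, and put $\nu_t=\tau_1\cdots\tau_t$. Then $w(I)=\sum_{t=0}^{L-1}\mathbb E\,\mu_{\nu_t}$. The sets $K(\nu_t,\tau_{t+1})$ with $0\le t<L$ are pairwise completely joined, so $I$ meets at most one of them. Taking expectations in (9) and summing over $t$ gives
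$$1\ge\frac{\beta\,w(I)-L\beta^2\sigma/2}{R}.$$
Since $L=CR$, this is the claimed bound. ∎

**Theorem 3.** *For all fixed integers β ≥ 2 and λ ≥ 1 and every fixed $\varepsilon\in(0,1]$, it is NP-hard to approximate λ-MWCS within β − ε, even when an ordering with BLIN at most β is given.*

*Proof.* Choose $C$ large and then σ small, so that
$$\beta\,\frac{1-e^{-C}}{1+C\beta^2\sigma/2}>\beta-\varepsilon .$$
Lemmas 9 and 10 prove the theorem for λ = 1.

For general λ, replace each vertex of $H$ by a clique of λ copies of the same weight, placed consecutively in the ordering. Join all copies of adjacent vertices. The earlier copies of a vertex are adjacent to all its other earlier neighbors, so the BLIN is still at most β. Each color class projects to an independent set of $H$ of the same weight. Conversely, the copies of an independent set of $H$ form a λ-colorable set. The optimum is thus exactly λ times that of **MWIS** in $H$, and the gap is preserved. ∎

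A zero-error randomized algorithm with bound β − ε and expected polynomial running time would accordingly imply NP = ZPP.

## 6 Applications

Take a set of weighted, node-disjoint wireless communication requests that share λ channels. In a protocol interference model, a set of requests can be served simultaneously exactly when it is λ-colorable in the conflict graph. For the bidirectional mode with disk-shaped interference ranges in the plane, Section 6 of [17] collects orderings and orientations with constant BLIN or ILIN.

The table shows what Theorems 1 and 2 give for them with a sufficiently small fixed ε. The third column is the better of the bounds of [4] and [17] for the same ordering or orientation, in the limit of many channels.

| Interference radii | Structure | Earlier bound as λ → ∞ | New bound for every λ |
|---|---|---|---|
| uniform | BLIN ≤ 6 | > 6.51 | 6.04 |
| symmetric | BLIN ≤ 8 | > 8.51 | 8.004 |
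| arbitrary | ILIN ≤ 8 | > 16.5 | 16.0000002 |

These bounds use only the conflict graph and the given ordering or orientation. Methods that use the geometry, such as the partition into cocomparability graphs in [17] for uniform radii, are not subject to Theorem 3 and may do better.
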